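# A Short Proof of the Optimal Approximation Rate of Orthogonal Bandelet Bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mallat and Peyré showed that thresholding in a best orthogonal bandelet basis gives a squared error $O(M^{-\alpha})$ with $M$ parameters, for images that are $C^\alpha$ away from finitely many $C^\alpha$ edges without tangential intersections. This paper gives a shorter, self-contained proof for the same dictionary and the same algorithm. It covers every real $1\le\alpha<p$, for $C^\alpha$ wavelets with $p$ vanishing moments, the sides of the image being counted among the edges. The constant does not depend on the blur. Wavelet coefficients near an edge are replaced by polynomials on thin strips, and each of these polynomials is shown to have geometrically decaying Alpert coefficients.

## 1 Introduction

An edge produces large wavelet coefficients at every scale, which limits the decay of the squared $M$-term error to $M^{-1}$. The orthogonal bandelets of Mallat and Peyré [10] recombine these coefficients along a flow that follows the edge. For images that are $C^\alpha$ away from $C^\alpha$ curves without tangential intersections, the main theorem of [10] states that thresholding in a best bandelet basis gives
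$$\|f-f_M\|_{L^2}^2=O(M^{-\alpha}).$$
We give a new proof of this theorem. The wavelets are $C^\alpha$ with $p$ vanishing moments, $1\le\alpha<p$, and the sides of the image count as edges. The bound is uniform over the blurring kernels of the model recalled in Section 2.

The original proof, reviewed in Section 3, estimates the bandelet coefficients of the image one by one. Here they are never estimated, and two independent facts are used instead. Section 4 shows that wavelet coefficients are close to a polynomial on every thin strip parallel to an edge. Section 5 shows that any polynomial on such a strip is sparse in the Alpert basis.

For a sharp edge, the way these facts combine is easily described. Let $N^{-\alpha}$ be the target error, and consider a wavelet scale $RN^{-\alpha}$ with $R>1$. For some $q>\alpha$, a relative accuracy $\varepsilon$ gives a squared error $N^{-\alpha}R\varepsilon^2$ and requires $NR^{-1/\alpha}\varepsilon^{-1/\alpha-1/q}$ strips. Each strip costs $O(\log 2R)$ coefficients. If $\varepsilon=R^{-\theta}$ with $\theta$ slightly above $1/2$, both the error and the cost are summable over scales. Section 6 and Appendix A carry out this computation with blur and junctions.

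## 2 Wavelet Coefficients of Geometrically Regular Images

Fix an integer $p$ and a real number $1\le\alpha<p$. Let $r=\lceil\alpha\rceil-1$, and let $[u]_\alpha$ be the Hölder constant, with exponent $\alpha-r$, of the derivatives of order $r$ of $u$. The norm $\|u\|_{C^\alpha}$ adds to it the supremum norms of the derivatives of order at most $r$. Distances in the plane are measured in the maximum norm. The following image model comes from [9, 10].

**DEFINITION 2.1** A function $f$ on $[0,1]^2$ is *$C^\alpha$-geometrically-regular* if $f=\tilde f*h$, where:

- $\tilde f$ has a finite $C^\alpha$ norm on the complement in $\mathbb R^2$ of finitely many compact regular $C^\alpha$ curves, called edges. The Hölder condition is required along segments that avoid the edges.
- The edges have finitely many intersections, none of them tangential.
- $h$ is supported in $[-s,s]^2$ and $\|h\|_{C^\alpha}\le s^{-2-\alpha}$. The value $s=0$ is allowed and means that $f=\tilde f$.

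An image extended by zero jumps across the sides of $[0,1]^2$, so we count these sides among the edges. The proof in [10] leaves the border aside and treats every wavelet coefficient as a sample of a convolution. Where this is exact, as for periodic images and wavelets, the sides need not be listed and our proof has one case less.

We write $a\lesssim b$ or $a=O(b)$ if $a\le Cb$, where $C$ may depend on $\tilde f$, its edges, $\alpha$, $p$, and the wavelets. It never depends on $h$, $s$, the scale, or the threshold.

We use a separable orthonormal wavelet basis of $L^2([0,1]^2)$, with the boundary wavelets of [4]. The three orientations are treated alike, so we consider one of them. At a scale $\delta=2^j\le1$, the wavelets $\psi_{\delta,x}$ are indexed by the grid points $x\in\delta\mathbb Z^2\cap[0,1)^2$. They are orthogonal to polynomials of degree less than $p$ and are supported within distance $K\delta$ of $x$, where $K\ge1$. If $x$ is farther than $K\delta$ from the sides, then $\psi_{\delta,x}=\delta^{-1}\psi((\cdot-x)/\delta)$ with $\psi\in C^\alpha$. Near a single side, the wavelets in a row parallel to that side are translates of one another.

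Put
$$c(x)=\langle f,\psi_{\delta,x}\rangle,\qquad w=s+K\delta,\qquad A=(\delta/w)^\alpha,\qquad E=wA^2. \tag{2.1}$$
When $s=0$, the number $A$ is constant, and $w$ and $E$ are proportional to $\delta$. The *tube* $\mathcal T$ is the set of grid points within distance $w$ of an edge. Since the edges have finite length, $|\mathcal T|\lesssim w/\delta^2$.

The assumption on $h$ gives $\|h\|_{L^1}\lesssim1$, $\|f\|_\infty\lesssim1$, and $[f]_\alpha\lesssim s^{-\alpha}$. If $x\notin\mathcal T$, then $[f]_\alpha\lesssim1$ within distance $K\delta$ of $x$. Since $\|\psi_{\delta,x}\|_{L^1}\lesssim\delta$, subtracting a Taylor polynomial from $f$ gives
$$|c(x)|\lesssim\delta\min\big(1,(\delta/s)^\alpha\big)\lesssim\delta A\ \text{ for all }x,\qquad |c(x)|\lesssim\delta^{\alpha+1}\ \text{ for }x\notin\mathcal T. \tag{2.2}$$
The sum of $|c(x)|^2$ is therefore $O(E)$ on the tube and $O(\delta^{2\alpha})$ off the tube.

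Three classical properties of Hölder spaces will be needed.

- **(H1)** On $[0,1]$, one has $\|u\|_{C^\alpha}\lesssim\|u\|_\infty+[u]_\alpha$.
- **(H2)** Since $\alpha\ge1$, products and compositions of functions bounded in $C^\alpha$ are bounded in $C^\alpha$.
- **(H3)** Suppose that any two points $x,y$ of a domain are joined inside it by at most three segments of total length at most $C|x-y|$. Then a $C^\alpha$ function on this domain extends to the whole space, and its norm grows by a factor depending only on $C$ and $\alpha$. This is Whitney's extension theorem; see [12] and [11, Chap. VI].

## 3 Review of Earlier Approximation Results

### 3.1 Curvelets, Wedgelets, and Warped Bandelets

Curvelets [3] reach the rate $M^{-2}$ for $\alpha=2$, up to a logarithmic factor. Donoho's wedgelets [7] adapt a dyadic segmentation to sharp edges by minimizing a penalized error. Le Pennec and Mallat [9] introduced the blurred model and obtained the rate $M^{-\alpha}$ with frames of warped wavelets.

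### 3.2 Orthogonal Bandelets

The only proof for orthogonal bandelets that we know of is in [10]. Later works, such as [5, 8], quote the result. That proof bounds all mixed derivatives of the warped coefficients with the Faà di Bruno formula, and then the $\ell^1$ and $\ell^\infty$ norms of the Alpert vectors. Two cutoff scales divide the Alpert coefficients of a square into four classes. The error and the number of coefficients are estimated separately and summed over four types of squares.

The present proof needs no mixed derivatives, no cutoff scales inside a square, and no information on the widths of the Alpert bands. The error and the number of coefficients are bounded together.

It also settles a point that [10] passes over. The count in Section A.3 of that paper falls below one for bands much wider than the tube, although one such band meets the tube at every level. Keeping all their coefficients would lose a logarithm. Lemma 5.1 below shows that they decay geometrically.

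We retain from [9, 10] the Lagrangian argument, the three ranges of scales, the refinement of squares near junctions, and the change of variables that straightens an edge. Lemma 4.1 combines a tensor product estimate of the kind found in [6] with Campanato's telescoping argument [2]. Inequality (5.1) is a classical discrete Remez inequality; see [13].

## 4 Polynomial Approximation on Thin Strips

This section approximates the wavelet coefficients near a single edge. Their regularity is needed only along two families of lines. Fix $q$ with
$$\alpha<q<\min(p,\alpha+1).$$

### 4.1 Separate Regularity

**LEMMA 4.1** *Let $G$ be a function on $[0,1]^2$ with $\|G(\cdot,\tau)\|_{C^\alpha}\le1$ and $\|G(\xi,\cdot)\|_{C^q}\le1$ for all $\xi,\tau$. For $0<\eta\le1$, the function $G$ is within $O(\eta)$ of a polynomial of total degree less than $p$ on $\Omega_\eta=[0,\eta^{1/\alpha}]\times[0,\eta^{1/q}]$.*

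PROOF: Let $I_1$ and $I_2$ be the Lagrange interpolation operators in $\xi$ and $\tau$, at $p$ equally spaced points of the sides of $\Omega_\eta$. Their norms on bounded functions depend only on $p$. By Taylor's formula in one variable, $P_\eta=I_1I_2G$ satisfies
$$|G-P_\eta|\le|G-I_1G|+|I_1(G-I_2G)|\lesssim\eta\quad\text{on }\Omega_\eta .$$
It remains to remove from $P_\eta$ the monomials $\xi^a\tau^b$ with $a+b\ge p$.

If $\eta\le1/2$, then $|P_\eta-P_{2\eta}|\lesssim\eta$ on $\Omega_\eta$. Rescaling $\Omega_\eta$ to the unit square shows that the coefficients of $\xi^a\tau^b$ in these two polynomials differ by $O(\eta^{1-a/\alpha-b/q})$. For $a+b\ge p$ this exponent is negative. Sum over $\eta,2\eta,4\eta,\dots$ until the parameter exceeds $1/2$, where all coefficients are bounded. The coefficient of $\xi^a\tau^b$ in $P_\eta$ is thus itself $O(\eta^{1-a/\alpha-b/q})$. The corresponding term is $O(\eta)$ on $\Omega_\eta$ and can be removed. □

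### 4.2 Flows and Strips

Let $S$ be a dyadic square of side $\sigma$, and measure $x_1$ from its left side. The *admissible flows* of [10, (6.5)] are the polynomials
$$\tilde\gamma'(x_1)=\sum_{i=0}^{p-2}a_ix_1^i,\qquad a_i\in\frac{\sigma^{p-1-i}}{p-1}\,\mathbb Z,\qquad |a_i|\le2\bar C\sigma^{-i}, \tag{4.1}$$
where $\bar C\ge1$ is fixed. The two coordinates may also be exchanged. Given a primitive $\tilde\gamma$, put $t(x)=x_2-\tilde\gamma(x_1)$. A *warped polynomial* is a polynomial in $(x_1,t)$ of total degree less than $p$. A *strip* of height $\mu$ is a set $\{x\in S: t_0\le t(x)<t_0+\mu\}$.

Away from the sides of the image,
$$c(x)=\delta\,(\tilde f*k)(x)\quad\text{with}\quad k=h*\delta^{-2}\psi(-\cdot/\delta). \tag{4.2}$$
Differentiating either factor gives $[k]_\alpha\lesssim\max(s,\delta)^{-2-\alpha}$. Hence $\kappa=w^2k(w\,\cdot)$ is supported in $[-1,1]^2$ and $\|\kappa\|_{C^\alpha}\lesssim1$.

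A *horizon function* $u$ equals $u_+$ above a graph $x_2=\gamma(x_1)$ and $u_-$ below it, where $\|u_\pm\|_{C^\alpha(\mathbb R^2)}\lesssim1$ and $\|\gamma\|_{C^\alpha(\mathbb R)}\lesssim1$.

**PROPOSITION 4.2** *Let $\alpha>1$, $w\le1$, and $0<\eta\le1$. Let $u$ be a horizon function with $|\gamma'(0)|\le2$. Suppose that $\sigma\le(w\eta)^{1/\alpha}$, and that $\sigma$ is below a constant determined by $\|\gamma\|_{C^\alpha}$. Then $S$ has an admissible flow with $|\tilde\gamma'|\lesssim1$ and $|\tilde\gamma-\gamma|\lesssim w$ on $[0,\sigma]$, such that $u*k$ is within $O(\eta)$ of a warped polynomial on each strip of height at most $w\eta^{1/q}$.*

PROOF: Take the Taylor polynomial of $\gamma$ of degree $r$ at $0$, and round the coefficients of its derivative toward zero onto the lattices in (4.1). The resulting $\tilde\gamma$ has bounded coefficients and $|a_0|\le2$, so the flow is admissible for small $\sigma$. Put $\ell=w^{1/\alpha}\in[\sigma,1]$. On $[0,\ell]$,
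$$|\tilde\gamma-\gamma|\lesssim\ell^\alpha+\sum_{i=0}^{p-2}\sigma^{p-1-i}\ell^{i+1}\lesssim w. \tag{4.3}$$

For a strip starting at $t_0=w\tau_0$, define on $[0,1]^2$
$$G(\xi,\tau)=(u*k)\big(\ell\xi,\ \tilde\gamma(\ell\xi)+w(\tau_0+\tau)\big).$$
In these coordinates the strip lies in $\Omega_\eta$. It is thus enough to check the hypotheses of Lemma 4.1, up to a constant factor. Measuring the vertical integration variable from the edge gives
$$G(\xi,\tau)=\int_{-1}^1\!\int_{\mathbb R}v(\ell\xi-wy,z)\,\kappa\big(y,\ \tau_0+\tau+D_y(\xi)-z\big)\,dz\,dy, \tag{4.4}$$
where
$$v(X,z)=u\big(X,\gamma(X)+wz\big),\qquad D_y(\xi)=\frac{\tilde\gamma(\ell\xi)-\gamma(\ell\xi-wy)}{w}.$$

*Regularity in $\xi$.* We have $\|D_y\|_\infty\lesssim1$ by (4.3), because $\gamma$ is Lipschitz. We also have $[D_y]_\alpha\lesssim\ell^\alpha/w=1$. By (H1), $D_y$ is bounded in $C^\alpha$. For fixed $z\ne0$, the function $v(\cdot,z)$ involves only one of $u_+$ and $u_-$. By (H2), the integrand in (4.4) is therefore bounded in $C^\alpha$ as a function of $\xi$. It vanishes unless $|z-\tau_0-\tau|\lesssim1$, so $\|G(\cdot,\tau)\|_{C^\alpha}\lesssim1$.

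*Regularity in $\tau$.* The inner integral is a translate of the convolution of $v(X,\cdot)$ with $\kappa(y,\cdot)$. The function $v(X,\cdot)$ is bounded, and its derivative is a bounded function plus a bounded multiple of a Dirac mass. The convolution and its derivative are therefore both bounded in $C^\alpha$. Hence $\|G(\xi,\cdot)\|_{C^{\alpha+1}}\lesssim1$, which suffices since $q<\alpha+1$. □

## 5 Sparsity of Strips in Alpert Bases

The image plays no role in this section, and all constants depend only on $p$. We rescale the grid points of a dyadic square to $S=\{0,\dots,n-1\}^2$, where $n$ is a power of two. The curve $\tilde\gamma$ may be any polynomial of degree less than $p$.

### 5.1 Bands and Alpert Vectors

We recall the construction of [10], which is based on [1]. List the points of $S$ by increasing $t$, with ties broken in any way. Halve this list repeatedly until the pieces have at most $d=p(p+1)/2$ points. All the pieces, including $S$, are called *bands*. Let $\Pi(B)$ be the space of warped polynomials restricted to a band $B$ and extended by zero. The *Alpert basis* of $\ell^2(S)$ is a union of orthonormal bases of the following spaces:

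- $\Pi(S)$;
- $(\Pi(B')\oplus\Pi(B''))\ominus\Pi(B)$, for each band $B$ with halves $B'$ and $B''$;
- $\ell^2(B)\ominus\Pi(B)$, for each terminal band $B$ where this space is nonzero.

In this way at most $2d$ vectors are attached to each band, and they are supported in it.

### 5.2 Columns of a Band

Let $Q$ be a polynomial in one variable of degree less than $p$. If $I$ is a set of consecutive integers and $Y\subset I$ has at least $p$ elements, then
$$\max_I|Q|\lesssim(|I|/|Y|)^{p-1}\max_Y|Q|. \tag{5.1}$$
Indeed, $Y$ contains $p$ points with mutual distances at least $|Y|/(2p)$, and Lagrange's formula at these points gives (5.1). Choosing for $Y$ the half of $I$ where $|Q|$ is smallest yields
$$\max_I|Q|\lesssim|I|^{-1/2}\|Q\|_{\ell^2(I)}, \tag{5.2}$$
an inequality that is trivial when $|I|<2p$.

A band $B$ meets the column $x_1=i$ in a set $B_i$ of consecutive points. The next lemma holds because few of these sets can be short without being empty.

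**LEMMA 5.1** *Let $B$ be a band with $Ln$ points, $L\ge1$, and let $P\in\Pi(B)$. Summing over the nonempty columns,*
$$\sum_i\max_{B_i}|P|\lesssim\sqrt n\,L^{-1/(2p)}\|P\|_2 .$$

PROOF: On each column, $P$ is a polynomial in $x_2$ of degree less than $p$. By (5.2) and the Cauchy–Schwarz inequality, it suffices to prove that
$$\sum_i|B_i|^{-1}\lesssim nL^{-1/p}. \tag{5.3}$$

Let $t_-$ and $t_+$ be the extreme values of $t$ on $B$. The ordinates of $B_i$ are the integers in $[0,n-1]\cap[t_-+\tilde\gamma(i),\,t_++\tilde\gamma(i)]$, except possibly the endpoints. If $B_i$ is nonempty, one plus the length of this interval is the minimum of the four polynomials
$$Q_1=n,\quad Q_2=t_+-t_-+1,\quad Q_3(i)=t_++\tilde\gamma(i)+1,\quad Q_4(i)=n-t_--\tilde\gamma(i).$$
Thus $|B_i|\le\min_\nu Q_\nu(i)\le|B_i|+2\le3|B_i|$. Some column has at least $L$ points, so every $Q_\nu$ takes a value at least $L$ on $\{0,\dots,n-1\}$.

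Let $m=\lceil4pnL^{-1/p}\rceil$. Since $L\le n$, we have $4p\le m\lesssim nL^{-1/p}$. If fewer than $m$ columns are nonempty, (5.3) is clear. Otherwise consider the $m$ shortest nonempty columns, and let $L^*$ be the largest of their sizes. One of the $Q_\nu$ takes values in $[1,3L^*]$ on at least $m/4$ of them. By (5.1),
$$L\lesssim(n/m)^{p-1}L^*\le L^{1-1/p}L^*.$$
Hence $L^*\gtrsim L^{1/p}$, and the sum in (5.3) is at most $m+n/L^*\lesssim nL^{-1/p}$. □

### 5.3 Cost of a Strip

An *atom* is a warped polynomial restricted to a strip whose height is at most the grid step, and extended by zero. Its support has at most one point in each column. For a threshold $T>0$ and an orthonormal basis $\{\Psi\}$, put
$$\mathcal N(g)=\sum_\Psi\min\big(1,|\langle g,\Psi\rangle|/T\big).$$
This quantity is subadditive in $g$.

**PROPOSITION 5.2** *In the Alpert basis, every atom $g$ satisfies*
$$\mathcal N(g)\lesssim\log\big(2+\sqrt n\,\|g\|_\infty/T\big).$$

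PROOF: The strip is an interval of the ordered list. If a band $B\ne S$ is contained in the strip or disjoint from it, then $g$ agrees on $B$ with an element of $\Pi(B)$. It is then orthogonal to the vectors attached to $B$. At most two bands of each cardinality remain.

Let $\Psi$ be attached to a band $B$ with $2^mn$ points, $m\in\mathbb Z$. We claim that
$$|\langle g,\Psi\rangle|\lesssim\sqrt n\,\|g\|_\infty\,2^{-|m|/(2p)}.$$
If $m\le0$ or $|B|\le d$, this follows from $|\langle g,\Psi\rangle|\le|B|^{1/2}\|g\|_\infty$. Otherwise $\Psi$ is a warped polynomial on each half of $B$. Since the strip has at most one point per column, Lemma 5.1 with $L=2^{m-1}$ gives the claim.

Finally, $\sum_{m\in\mathbb Z}\min(1,a2^{-|m|/(2p)})\lesssim\log(2+a)$ for all $a\ge0$. □

## 6 Approximation in a Best Bandelet Basis

### 6.1 Dictionary and Lagrangian

Fix $T>0$. A basis in the dictionary $\mathcal D_{T^2}$ of [10] is specified as follows. For each orientation and each scale $\delta\ge T^2$, one partitions $[0,1)^2$ into dyadic squares of side at least $\delta$. In each square, the wavelets are either left unchanged or recombined by the Alpert basis of an admissible flow. The finer wavelets and the finitely many coarse scaling functions are unchanged. The number $M_{\mathcal D}$ of parameters describing this geometry is at most a constant times the total number of squares.

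In such a basis $\mathcal B$, the approximation $f_M$ keeps the $M_B$ coefficients of modulus at least $T$, and $M=M_B+M_{\mathcal D}$. A *best basis* minimizes over the finite set $\mathcal D_{T^2}$ the Lagrangian
$$\mathcal L(\mathcal B)=\|f-f_M\|_{L^2}^2+T^2M=\sum_{b\in\mathcal B}\min\big(T^2,|\langle f,b\rangle|^2\big)+T^2M_{\mathcal D}. \tag{6.1}$$
We write $\mathcal L_\delta$ for the contribution of one scale and one orientation.

### 6.2 Optimal Error Decay

**THEOREM 6.1** (Mallat and Peyré [10, Theorem 6.1]) *Let $1\le\alpha<p$, and let the wavelets be $C^\alpha$ with $p$ vanishing moments. Let $f=\tilde f*h$ be $C^\alpha$-geometrically-regular, with the conventions of Section 2. There is a constant $C$, independent of $h$ and $s$, such that for every $T>0$, thresholding in a best basis of $\mathcal D_{T^2}$ gives*
$$\|f-f_M\|_{L^2}^2\le CM^{-\alpha}.$$

PROOF: Put $N=T^{-2/(\alpha+1)}$, so that $NT^2=N^{-\alpha}$. It suffices to find one basis with
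$$\mathcal L(\mathcal B)\lesssim N^{-\alpha}. \tag{6.2}$$
A best basis then satisfies $\|f-f_M\|_{L^2}^2\lesssim N^{-\alpha}$ and $M\lesssim N$, which is the result. The wavelet basis has $\mathcal L\lesssim1$, so we may assume that $T$ is below a small constant.

If the scale $\delta$ is left unchanged, (2.2) gives
$$\mathcal L_\delta\lesssim\min(T^2\delta^{-2},\delta^{2\alpha})+\min(T^2w\delta^{-2},E)+T^2\mathbf 1_{\delta\ge T^2}. \tag{6.3}$$
The first term has a sum $O(N^{-\alpha})$ over all scales, as one sees by splitting at $\delta=N^{-1/2}$. The third term and the scaling functions contribute $O(T^2\log N)=O(N^{-\alpha})$.

When $\delta$ is halved, $w/\delta^2$ is multiplied by at least two, and $E=\delta(\delta/w)^{2\alpha-1}$ is divided by at least two. The second term thus has a sum $O(N^{-\alpha})$ over the coarse scales, where $w/\delta^2\le N$, and over the fine scales, where $E\le N^{-\alpha}$. We leave all these scales unchanged.

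The other scales are called *intermediate*. For them, $R=N^\alpha E$ satisfies
$$1<R<(w/\delta^2)^\alpha E=w^{1-\alpha}. \tag{6.4}$$
In particular $\alpha>1$ and $w<1$. It follows that $T^2\le N^{-\alpha}<E\le\delta<N^{-1/2}$, so the dictionary allows these scales to be transformed.

**LEMMA 6.2** *There is $\beta>0$, depending only on $\alpha$ and $p$, such that for small $T$ each intermediate scale has a segmentation and admissible flows with*
$$\mathcal L_\delta\lesssim\delta^{2\alpha}+N^{-\alpha}R^{-\beta}.$$

Appendix A derives this lemma from Propositions 4.2 and 5.2. At intermediate scales we have $\delta<N^{-1/2}$ and $R>1$, and $R$ at least doubles when $\delta$ doubles. Both terms therefore have a sum $O(N^{-\alpha})$, which proves (6.2). □

## Appendix A: Proof of Lemma 6.2

Fix $\theta$ with $1/2<\theta<q/(\alpha+q)$, which is possible because $q>\alpha$. The accuracy, the length, and the height of the strips are
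$$\varepsilon=R^{-\theta},\qquad\lambda=(wA\varepsilon)^{1/\alpha}=\delta(w^{1-\alpha}\varepsilon)^{1/\alpha},\qquad\mu=\delta\varepsilon^{1/q}.$$
By (6.4), and since $\delta/w=A^{1/\alpha}\le A^{1/q}$,
$$\mu\le\delta\le\min(\lambda,w),\qquad\mu\le w(A\varepsilon)^{1/q},\qquad\lambda^\alpha\le\delta<N^{-1/2}. \tag{A.1}$$
Every count below will be bounded by a multiple of
$$J=\frac{w}{\lambda\mu}=E^{-1/\alpha}\varepsilon^{-1/\alpha-1/q}=NR^{-1/\alpha+\theta(1/\alpha+1/q)}. \tag{A.2}$$

### A.1 Dyadic Segmentation

Cut the edges, once and for all, into finitely many arcs that meet only at their endpoints, each being a graph over one of the axes with $|\gamma'|\le2$. Let $\mathcal V$ be the set of endpoints. Arcs meet at nonzero angles. By compactness, a point $z$ of one arc is thus at distance $\gtrsim\operatorname{dist}(z,\mathcal V)$ from all the others.

Let $C_0$ be a large constant. Starting from the unit square, split a square $S$ of side $\sigma$ into four whenever

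1. $\sigma>\lambda$ and $S$ meets $\mathcal T$, or
2. $\sigma>w$ and $\operatorname{dist}(S,\mathcal V)\le C_0\sigma$.

By (A.1), all sides remain at least $\delta$. For each $\sigma$, the first rule applies to $O((\sigma+w)/\sigma^2)$ squares and the second to $O(1)$ squares. Since $\log(2/w)\lesssim w^{-1/\alpha}\le1/\lambda$, the final number of squares is
$$O\big((\lambda+w)/\lambda^2\big). \tag{A.3}$$

A final square that meets $\mathcal T$ has $\sigma\le\lambda$. Put $\rho=\max(\sigma,w)$. Call the square an *edge square* if $\operatorname{dist}(S,\mathcal V)>C_0\rho$, and a *corner square* otherwise. Only edge squares receive a flow.

By the second rule, corner squares have $\sigma\le w$ and lie within distance $O(w)$ of $\mathcal V$. The number of their grid points is thus at most a multiple of
$$(w/\delta)^2=w^{1/\alpha}E^{-1/\alpha}\le J.$$

Let $S$ be an edge square, and let $z$ be a point of an arc within distance $w$ of $S$. We may suppose that this arc is a graph over the horizontal axis. The rectangle $z+[-3\rho,3\rho]\times[-7\rho,7\rho]$ contains the $w$-neighborhood of $S$. If $C_0$ is large, it meets no other arc, and this arc crosses it from left to right while staying at distance at least $\rho$ from its top and bottom.

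Each of the two resulting parts satisfies the hypothesis of (H3) with an absolute constant: move vertically away from the graph, then horizontally, then back. Extend $\tilde f$ from each part to $\mathbb R^2$, and extend $\gamma$ to $\mathbb R$. This shows that $\tilde f$ agrees almost everywhere with a horizon function on the $w$-neighborhood of $S$.

### A.2 Decomposition into Atoms

In each edge square, choose the flow given by Proposition 4.2 with $\eta=A\varepsilon$. For small $T$, its hypotheses hold by (A.1). On the grid points of every strip of height $\mu$, there is then a warped polynomial $P$ with
$$|c-P|\lesssim\delta A\varepsilon. \tag{A.4}$$
If the arc does not lie on a side of the image, this follows from (4.2) and the proposition. If it does, $\tilde\gamma$ is constant and a strip contains at most one row. Along that row the wavelets are translates of one another, and $f$ is bounded in $C^\alpha$ in this direction. Thus $c/\delta$ samples a function bounded in $C^\alpha$, and Taylor's formula gives (A.4) because $\lambda^\alpha\le A\varepsilon$.

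Cut each edge square into strips of height $\mu$, and retain those that meet $\mathcal T$. The coordinate $t$ varies by $O(\lambda)$ on the square, and $|t|\lesssim w$ at its tube points. The square therefore has $O(\min(\lambda,w)/\mu)$ retained strips. By (A.3), their total number is $O(J)$. Since $\mu\le\min(\lambda,w)$, the number of squares is also $O(J)$. The retained strips lie within distance $O(w)$ of the edges, so they contain $O(w/\delta^2)$ grid points.

Let $g_1,g_2,\dots$ be the atoms defined by (A.4) on the retained strips, and let $g_0$ be the restriction of $c$ to the corner squares. These strips and squares are disjoint and cover $\mathcal T$. By (2.2) and (A.4),
$$c=g_0+\sum_{i\ge1}g_i+e\qquad\text{with}\qquad\|e\|_2^2\lesssim\delta^{2\alpha}+E\varepsilon^2. \tag{A.5}$$

### A.3 Bounding the Lagrangian

The count of corner points gives $\mathcal N(g_0)\lesssim J$. For $i\ge1$, (2.2) and (A.4) give $\|g_i\|_\infty\lesssim\delta A$, and the square of $g_i$ has $n\le\lambda/\delta$ columns. Since $\lambda\delta/w\le E^{1/\alpha}$,
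$$n\|g_i\|_\infty^2\lesssim\lambda\delta A^2\le E^{1+1/\alpha}=R^{1+1/\alpha}T^2 .$$
Proposition 5.2 thus yields $\mathcal N(g_i)\lesssim\log2R$.

For any numbers $a$ and $b$,
$$\min(T^2,|a+b|^2)\le2|b|^2+2T^2\min(1,|a|/T).$$
Apply this to each coefficient of (A.5) in the chosen basis, with $b$ the coefficient of $e$. Using the subadditivity of $\mathcal N$ and adding the $O(J)$ geometric parameters, we obtain
$$\begin{aligned}
\mathcal L_\delta&\lesssim\delta^{2\alpha}+E\varepsilon^2+T^2J\log2R\\
&=\delta^{2\alpha}+N^{-\alpha}\Big(R^{1-2\theta}+R^{-1/\alpha+\theta(1/\alpha+1/q)}\log2R\Big).
\end{aligned}$$
Both exponents of $R$ are negative by the choice of $\theta$. This proves Lemma 6.2. □
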